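\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\price}{\mathit{price}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Data Curation When Replies Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A curator collects data from privacy-aware agents and pays them only with information. What if her replies are public, or the agents pass them on? Can she still make truthful sharing the only outcome? We give an exact answer for arbitrary finite correlated data, decision problems, privacy externalities and leak patterns. We assume that agents choose observable commitments from finite menus, that commitments may depend on a public coin, and that privacy costs are averaged over the coin.

Truthfulness can be made the only outcome of iterated strict dominance, or equivalently of correlated equilibrium, if and only if the curator's own data can set off the exchange and there is no \emph{fanatic bloc}. Such a bloc is a group that values all replies alike, whose relative privacy costs form a potential game, and whose total cost is at least the value of full information. The protocol uses cycles of non-potential games to pay out one common reward many times over. When each agent's privacy cost depends only on her own disclosure, we also characterize when a single protocol works without knowledge of the leaks.
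\end{abstract}

\section{Introduction}

Several firms let a curator collect their records through a software add-on, and in return she tells them what the pooled records say. No money changes hands. Each firm dislikes being observed by the curator (the `center'), whose only lever is the threat to say less. Now suppose that the firms talk to each other, or that the center must publish her findings. An answer withheld from one firm reaches it through another. Does the lever still work?

Shahmoon, Smorodinsky and Tennenholtz \cite{SST} introduced this curation problem and asked when truthful sharing can be the \textbf{unique} equilibrium. Their protocol makes the agents compete for a private reply. Yet their agents seek privacy only from the center, and so lose nothing by passing replies on. Leaks do not threaten the existence of a truthful equilibrium, since the center can answer a deviation by telling nobody anything. They do threaten uniqueness: the center may be unable to reward the agent who shares first without also rewarding those who hold back.

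We determine exactly when uniqueness survives. The data may be correlated, the agents may face different decision problems, and one agent's disclosure may hurt another's privacy. Each agent may see any given set of the other agents' data and replies. As in \cite{SST}, agents make observable commitments before the data arrive. We enlarge these commitments in one way: the add-on may depend on a public coin, as in `report accurately on a given tenth of the days', and the privacy cost is the average over the coin. The center offers finite menus of commitments, and silence is always on the menu.

There are only two obstructions. The center is \emph{helpless} if there is a set of agents none of whom values her data together with that of the remaining agents (Definition \ref{def:helpless}). A \emph{bloc} is a set of agents who value every reply alike, relative to full information, and whose relative privacy costs have an exact potential when everyone else is truthful. It is \emph{fanatic} if its total cost of disclosure is at least the value of full information (Definition \ref{def:bloc}). If neither obstruction is present, our \emph{ratchet protocol} makes truthfulness the only outcome of iterated strict dominance. If either is present, every protocol has a correlated equilibrium that is not truthful (Theorem \ref{thm:main}).

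One might expect that agents who see the same things and want the same things must always split one reward, so that their privacy costs add up. This is true only when their costs have a potential. Otherwise the center can take the common reward back and pay it out again, as often as she needs. The characterization has the following consequences, all within the model just described.

\begin{itemize}
\item In the binary setting of \cite{SST}, if agents keep their own bits to themselves, one public announcement succeeds whenever private replies do (Corollary \ref{cor:public}).
\item Let privacy costs be weighted mutual information, and let every two agents' data be dependent given the rest. Agents with identical information and decision problems must be paid for their \emph{joint} conditional entropy if their weights are equal. If the weights are distinct, the same reward need only cover each agent's \emph{own} conditional entropy (Corollary \ref{cor:entropy}).
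\item In a generic finite game, finite menus and an arbitrarily small prize, paid to all players alike, suffice to select any pure Nash equilibrium by iterated dominance over a given default (Corollary \ref{cor:game}).
\end{itemize}

We then drop the assumption that the center knows who leaks to whom. Suppose that each privacy cost depends only on the agent's own add-on. If some protocol succeeds for each profile of beliefs about the leaks, then one protocol succeeds for all of them (Theorem \ref{thm:robust}). For agents who guess Boolean functions, this gives an explicit criterion for a leak-proof protocol (Corollary \ref{cor:leakproof}).

\section*{Related Work}

The closest work is \cite{SST}, from which we take the problem and the terms `helpless' and `fanatic'. It assumes independent bits and private replies, and its uniqueness concerns pure equilibria. It leaves correlated data to future work. Its agents choose from a continuum of add-ons with no public coin, so our theorem concerns a different strategy space. Our notion of helplessness is also different: we require that interest in the data spread to all agents, and not just to a first one.

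Other mechanisms that pay with information also rely on exclusion. Karimireddy, Guo and Jordan \cite{KGJ} tailor the accuracy of each agent's model to her contribution. Hakim, Papadimitriou and Yannakakis \cite{HPY} exchange data one for one. Liu and Rahimian \cite{LR} combine a platform's own signal with access for participants only, and obtain full sharing as the unique pure equilibrium in a Cournot market. Privacy externalities from correlated data are studied, with monetary payments, in \cite{AMMO}. Corollary \ref{cor:public} uses an agent's data as a one-time pad; a related equivalence of public and private communication appears in \cite{PvP}.

Our protocol builds on two familiar ideas. From Abreu and Matsushima \cite{AM} we take the division of a lottery into thin slices, with incentives aimed at the earliest deviator. From contracting with externalities \cite{Segal,Winter} we take the recruitment of agents in a fixed order. These works, like $k$-implementation \cite{MT}, can reward agents individually. The role of non-equivalent utilities in constructing individual punishments is known from repeated games \cite{ADS}, and it underlies one case of our Lemma \ref{lem:recycle}. In the other case the agents necessarily receive the same reward. There we use the characterization of potential games by closed paths, due to Monderer and Shapley \cite{MS}, as a source of incentives. We know of no earlier use of it for this purpose.

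Our impossibility proof uses the duality for correlated equilibria developed in \cite{HS,NM,Myerson}. Sandomirskiy and Wincelberg \cite{SW} characterize the games with a unique coarse correlated equilibrium. Our question is when a designer with limited instruments can create uniqueness.

\section{The Model}

There is a set $[N]=\{1,\dots,N\}$ of agents and a center, agent $0$. The data $b=(b_0,\dots,b_N)$ take finitely many values and have an arbitrary, commonly known distribution.

An \emph{add-on} of agent $i$ is a channel that turns $b_i$ into a message $m_i$ from a finite set, using independent coins that nobody observes.\footnote{In \cite{SST} an agent sees her own message. We hide it because a random message could serve as a secret key, which would assume the leaks away.} The set $A_i$ of her add-ons is arbitrary, except that it contains two distinct elements: the \emph{silent} add-on $o$, whose message is constant, and the \emph{truthful} add-on $t$, which sends $b_i$. We also write $o$ and $t$ for profiles of these. A \emph{plan} is a map from $[0,1)$ to $A_i$ that is constant on each of finitely many intervals. It is silent, or truthful, if it is identically $o$, or identically $t$.

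A \emph{leak pattern} gives each agent two sets $B_i,R_i\subseteq[N]$, both containing $i$. She sees the data of the agents in $B_i$ and the replies sent to the agents in $R_i$. Until Section \ref{sec:robust} the pattern is commonly known. The game proceeds as follows.

\begin{enumerate}
\item The center announces a \emph{protocol}: a reply rule, and a finite menu $X_i$ for each agent. Each item carries a plan, and at least one item is silent. Different items may carry the same plan.
\item The agents simultaneously choose items $x_i\in X_i$. The choices are binding and are observed by all.
\item The data are drawn, together with an independent public coin $u$, uniform on $[0,1)$. The add-on $x_i(u)$ sends $m_i$ to the center.
\item The center draws replies $f=(f_1,\dots,f_N)$ from a finite set. Their distribution depends on $x,u,b_0,m$ and is piecewise constant in $u$.
\item Agent $i$ sees $b_{B_i}$ and $f_{R_i}$ and makes an optimal decision from a finite set. Her profit depends on this decision and on $b$.
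\end{enumerate}

At a profile $a$ of add-ons, agent $i$ bears a privacy cost $\price_i(a)\in\mathbb R$. We assume only that silence is cheapest: $\price_i(o,a_{-i})\le \price_i(a_i,a_{-i})$. Her utility is her expected profit minus $\int_0^1\price_i(x(u))\,du$. Prices are \emph{separable} if $\price_i$ depends only on $a_i$ and $\price_i(o)=0$.

In the \emph{binary setting} of \cite{SST}, the $b_i$ are independent uniform bits, prices are separable, and agent $i$ earns $c_i>0$ for a correct guess of a common Boolean function $g(b)$.

\begin{definition}
A protocol is \emph{successful} if iterated elimination of strictly dominated items leaves a single profile, at which all plans are truthful and every reply equals $b$.
\end{definition}

That profile is then the only Nash equilibrium, pure or mixed, and the only correlated equilibrium.

A \emph{release} is a channel $Q$ from $b$ to a finite set of reply vectors. Its \emph{value} to agent $i$ is the increase in her optimal expected profit from seeing $f_{R_i}$ in addition to $b_{B_i}$. For $C\subseteq[N]$, let $V_i(C)$ be her value when every reply equals $(b_0,b_C)$, and let $V_i=V_i([N])$. Every release has a value in $[0,V_i]$.

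\begin{definition}\label{def:helpless}
The center is \emph{helpless} if there is a set $C\subsetneq[N]$, possibly empty, such that $V_i(C)=0$ for all $i\notin C$.
\end{definition}

This condition does not involve the prices. If the center is not helpless then, adding one agent at a time, we can number the agents so that
\begin{equation}\label{eq:order}
V_i(\{1,\dots,i-1\})>0\qquad\text{for every } i.
\end{equation}
In particular all $V_i$ are positive, and we measure agent $i$'s utility in units of $V_i$. Let $r_i(Q)$ be the value of $Q$ divided by $V_i$, and put
\[
\ell_i=\price_i/V_i,\qquad K=\{r(Q): Q\text{ a release}\}\subseteq[0,1]^N,\qquad L=\operatorname{span}K.
\]
The set $K$ contains $0$ and $\one=(1,\dots,1)$. It is convex, since the center can draw one of two releases and state in every reply which one she drew.

For given $x$ and $u$, the add-ons and the reply rule compose to a release $Q_{x,u}$. Up to a positive affine transformation, the utility of agent $i$ is therefore
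\begin{equation}\label{eq:utility}
U_i(x)=\rho_i(x)-\int_0^1\ell_i(x(u))\,du,\qquad \rho(x)=\int_0^1 r(Q_{x,u})\,du\in K.
\end{equation}
We call $\rho(x)$ the \emph{reward}. On an interval of coin values where everyone is truthful, the center can deliver any vector in $K$. She can deliver $0$ on any interval.

\subsection{A Preliminary Result}

A \emph{schedule} is a finite sequence of \emph{moves}, starting from silent plans. Each move belongs to one agent and updates her plan. If agent $i$ has $n_i$ moves, her menu is $\{0,\dots,n_i\}$, where item $k$ carries her plan after her first $k$ moves. The schedule only serves to define the menus, and the agents still choose once and simultaneously.

At a profile $x$, the first $x_i$ moves of each agent $i$ are \emph{done} and the rest are \emph{pending}. Let $x^*=(n_1,\dots,n_N)$. For $x\ne x^*$, the \emph{mover} $i(x)$ is the owner of the earliest pending move, and $x^+$ is obtained by raising her item by one. Thus $x,x^+,x^{++},\dots$ carries out the pending moves in the order of the schedule.

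\begin{lemma}\label{lem:dom}
If $U_{i(x)}(x^+)>U_{i(x)}(x)$ for all $x\ne x^*$, then iterated elimination of strictly dominated items leaves only $x^*$.
\end{lemma}

\begin{proof}
Suppose that the remaining profiles are those at which the first $s$ moves of the schedule are done, as is true for $s=0$. Let move $s+1$ be the $k$-th move of agent $i$. It is the earliest pending move at every remaining profile with $x_i=k-1$. Hence item $k$ strictly dominates item $k-1$. Deleting item $k-1$ gives the claim for $s+1$.\qed
\end{proof}

\section{Recycling the Reward}\label{sec:recycle}

In this section we identify the groups of agents that must split one reward, and show that all other groups can be paid at almost no net expense. We assume that all $V_i$ are positive.

Agents $i$ and $j$ are \emph{twins} if $r_i(Q)=r_j(Q)$ for every release $Q$. A \emph{walk} of a set $S\subseteq[N]$ is a finite sequence of steps, in each of which one member of $S$ resets her add-on while all agents outside $S$ use $t$. The \emph{cost} of a step by agent $i$ is the resulting change in $\ell_i$. The cost of a walk is the sum over its steps.

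\begin{definition}\label{def:bloc}
A nonempty set $S$ is a \emph{bloc} if its members are pairwise twins and there is a function $\Phi_S:\prod_{i\in S}A_i\to\mathbb R$ whose change at every step of a walk of $S$ equals the cost of that step. Put $\cost(S)=\Phi_S(t)-\Phi_S(o)$. The bloc is \emph{fanatic} if $\cost(S)\ge1$.
\end{definition}

Every singleton is a bloc, and so is every nonempty subset of a bloc. With separable prices, every nonempty set of pairwise twins is a bloc, and $\cost(S)=\sum_{i\in S}\price_i(t)/V_i$. Apart from ties, a fanatic singleton is then a fanatic agent in the sense of \cite{SST}.

A \emph{script} is a finite list of instructions `agent $i$ switches to add-on $a_i$' that leads from the profile $o$ to the profile $t$. A nonempty set $S$ \emph{runs} the script by starting from silence and executing only its members' instructions, while everyone else uses $t$ throughout. This is a walk of $S$. We write $\gamma_s^S$ for the cost of instruction $s$ in this walk, and $i(s)$ for its owner.

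\begin{lemma}[Recycling Lemma]\label{lem:recycle}
Suppose that no bloc is fanatic. Then there are $\theta\in(0,1)$ and a script $W$ with the following property. For every nonempty $S$ there are vectors $w_s^S\in L$, one for each instruction $s$ with $i(s)\in S$, such that
\[
(w_s^S)_{i(s)}>\gamma_s^S\quad\text{for every such } s,\qquad\text{and}\qquad \sum_s w_s^S=\theta\one .
\]
\end{lemma}

\paragraph*{\underline{Intuition}:}
The vector $w_s^S$ is a change in the reward that makes instruction $s$ worthwhile for its owner. The net change must be smaller than the value $\one$ of the data collected.

Let two agents hold the same secret and receive the same reward. Agent $i$ suffers a relative cost $\omega_i$ if either of them discloses the secret, where $\omega_1<\omega_2$. Start with both disclosing. Agent 1 withdraws, which changes nothing. Agent 2 withdraws and saves $\omega_2$. Agent 1 returns at cost $\omega_1$, and agent 2 returns for free. Paying for each step takes $\omega_1-\omega_2<0$ in total. The center has taken back part of the common reward, and she can repeat the cycle. The difficulty is that one script must serve all sets $S$, so a cycle meant for one set must be harmless when another set runs a part of it.

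\begin{proof}
Choose $\theta\in(0,1)$ larger than the cost of every bloc. Call a nonempty set $T$ of pairwise twins \emph{critical} if it is not a bloc but all its nonempty proper subsets are.

Every critical $T$ has a walk from $t$ to $t$ of nonzero cost. Otherwise the cost of a walk from $t$ to $a_T$ would depend only on $a_T$, and this would define $\Phi_T$. Reversing a walk negates its cost, so $T$ has such a closed walk $Z_T$ of negative cost. Let $W$ first switch agents $1,\dots,N$ to $t$, and then list $n$ copies of $Z_T$ for every critical $T$. We choose $n$ below.

Suppose that $S$ consists of pairwise twins. When $S$ runs a copy of $Z_T$, it performs a closed walk of $S\cap T$. If $T\subseteq S$, this walk is $Z_T$ and its cost is negative. Otherwise $S\cap T$ is empty or a bloc, and the cost is zero.

If $S$ is a bloc, it contains no critical set, so $\sum_s\gamma_s^S=\cost(S)<\theta$. If $S$ is not a bloc, it contains a critical set, so $\sum_s\gamma_s^S<\theta$ for large $n$. Fix an $n$ that works for all these finitely many sets. In both cases take $w_s^S=(\gamma_s^S+\eta_S)\one$, where $\eta_S>0$ is chosen to make the sum $\theta\one$.

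Now suppose that $S$ contains agents $i,j$ who are not twins. Take $v\in K$ with $v_i\ne v_j$. Then $z=(v-v_i\one)/(v_j-v_i)$ lies in $L$ and has $z_i=0$ and $z_j=1$. Start with the vectors $(\gamma_s^S+1)\one$, and let their sum be $\sigma\one$. Add $(\theta-\sigma)z$ to the vector of one instruction of $i$, and $(\theta-\sigma)(\one-z)$ to that of one instruction of $j$. Neither owner's coordinate changes, and the sum becomes $\theta\one$.\qed
\end{proof}

\section{The Ratchet Protocol}\label{sec:ratchet}

We can now state the main result.

\begin{theorem}[Characterization]\label{thm:main}
In the model of Section 2, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a successful protocol.
\item[(b)] There is a protocol in which every correlated equilibrium is supported on profiles of truthful plans.
\item[(c)] The center is not helpless and no bloc is fanatic.
\end{enumerate}
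\end{theorem}

Clearly (a) implies (b). Section \ref{sec:opt} shows that (b) implies (c). Until then we assume (c) and construct a successful protocol.

Number the agents as in \eqref{eq:order}. Let $q^i\in K$ be the value vector of the release in which every reply equals $(b_0,\dots,b_{i-1})$, so that $q^i_i>0$. Let $y$ be a point in the relative interior of $K$. Since $0\in K$, we have $y+e\in K$ for all sufficiently small $e\in L$.

Take $\theta$, $W$ and the vectors $w_s^S$ from Lemma \ref{lem:recycle}. Let $\Lambda>0$ bound $|\ell_i(a)-\ell_i(a')|$ for all $i$ and all profiles $a,a'$ composed of $o$ and the finitely many add-ons in $W$. Choose positive numbers $\eps_1,\dots,\eps_{N+1}$, with sum $\eps<1$, such that
\begin{align}
\Lambda(\eps_{i+1}+\dots+\eps_{N+1})&<\eps_i\,q^i_i\qquad(1\le i\le N),\label{eq:start}\\
\Lambda\eps&<(1-\eps)(1-\theta)/N.\label{eq:end}
\end{align}
To do so, take $\eps_1$ small and each later term much smaller than the one before. Partition $[0,1)$ into intervals $J_1,\dots,J_{N+1}$ of these lengths and intervals $I_1,\dots,I_M$ of length $\delta=(1-\eps)/M$. The integer $M$ is chosen last.

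\begin{definition}[The ratchet protocol]
The menus come from a schedule with three phases.
\begin{enumerate}
\item[I.] For $i=1,\dots,N$, agent $i$ becomes truthful on $J_{i+1}\cup\dots\cup J_{N+1}$.
\item[II.] For $k=1,\dots,M$, \emph{round} $k$ applies the instructions of $W$ to the interval $I_k$, with one move per instruction.
\item[III.] For $i=1,\dots,N$, agent $i$ becomes truthful on $J_1\cup\dots\cup J_i$.
\end{enumerate}
A profile $x\ne x^*$ belongs to the phase and round of its earliest pending move.

Let $x$ be in round $k$, with earliest pending instruction $s$. Let $S(x)$ be the set of agents who have no done move later than round $k$; it contains the mover. Let $\gamma(x)$ be the change in $\ell_{i(x)}$ on $I_k$ when $x$ is replaced by $x^+$. Put
\[
w(x)=\begin{cases}w_s^{S(x)}&\text{if its coordinate } i(x)\text{ exceeds }\gamma(x),\\ 2\Lambda\one&\text{otherwise.}\end{cases}
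\]
Let $P(x)$ be the set of Phase II profiles among $x,x^+,x^{++},\dots$, and let $\beta=\sum_{j=1}^N\eps_jq^j+\eps_{N+1}y$. The reward is
\[
\rho(x)=\begin{cases}
\sum_{j<i(x)}\eps_jq^j&\text{in Phase I},\\[2pt]
\beta+(1-\eps)\theta\one-\delta\sum_{x'\in P(x)}w(x')&\text{in Phase II},\\[2pt]
\beta+(1-\eps)\bigl(\theta+(1-\theta)\tfrac{i(x)-1}{N}\bigr)\one&\text{in Phase III}.
\end{cases}
\]
At $x^*$, where all plans are truthful, every reply is $b$, so $\rho(x^*)=\one$.
\end{definition}

\paragraph*{\underline{Intuition}:}
In Phase I the center's data buy a little of agent 1's data, these buy even less of agent 2's, and so on. The result is a small interval $J_{N+1}$ on which the center knows everything. In Phase II each completed slice $I_k$ pays for itself, and $J_{N+1}$ absorbs the fluctuations of the reward within a round. An agent whose item stops in the middle of a round upsets the accounting, but only for that round. Phase III buys the leftover intervals with the unspent fraction $1-\theta$.

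\subsection{Existence}\label{sec:exist}

We first show that the center always has the information that she has promised.

\begin{lemma}\label{lem:error}
There is a constant $E$, independent of $M$, such that every $x$ in round $k$ satisfies
\[
\rho(x)=\beta+(k-1)\delta\theta\one+\delta e(x),\qquad e(x)\in L,\quad \|e(x)\|\le E.
\]
\end{lemma}

\begin{proof}
Let $P_l$ be the set of profiles of $P(x)$ in round $l$. Since $1-\eps=M\delta$, the identity holds with
\[
e(x)=\sum_{l=k}^M\Bigl(\theta\one-\sum_{x'\in P_l}w(x')\Bigr)\in L.
\]
Call a round $l\ge k$ \emph{clean} if no agent's last done move at $x$ lies in it. At most $N$ rounds are not clean.

Fix a clean round $l$, and let $S$ be the set of agents who, at $x$, have no done move later than round $l$. This set contains $i(x)$. By cleanness, its members have no done move in round $l$ either, so they are silent on $I_l$. Every other agent has completed round $l$ and is truthful on $I_l$.

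The sequence $x,x^+,\dots$ carries out the pending moves in order. In round $l$ it therefore performs exactly the run of $W$ by $S$, and $S(x')=S$ for all $x'\in P_l$. At the profile $x'$ of instruction $s$ we have $\gamma(x')=\gamma_s^S$, and hence $w(x')=w_s^S$. By Lemma \ref{lem:recycle}, round $l$ contributes zero to $e(x)$.

In any other round, $P_l$ has at most $|W|$ elements. All vectors $w(x')$ come from a finite set that does not depend on $M$. If $h$ is the largest norm in that set, we may take $E=N(\|\one\|+|W|h)$.\qed
\end{proof}

\begin{lemma}\label{lem:feasible}
For large $M$, some reply rule delivers $\rho(x)$ at every profile $x$. Moreover, in Phases II and III, $\rho(x)\ge\sum_{j=1}^N\eps_jq^j$ in every coordinate.
\end{lemma}

\begin{proof}
Let $j\le N$. Once the Phase I moves of agents $1,\dots,j-1$ are done, these agents are truthful on $J_j$, and no later move changes this. The center can then deliver $q^j$ on $J_j$. In Phase I she does so for all $j<i(x)$ and delivers $0$ elsewhere. In the later phases she does so for all $j\le N$. This gives the last claim, because the vectors in $K$ are nonnegative.

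In round $k$, everyone is truthful on $J_{N+1}$ and on $I_1,\dots,I_{k-1}$. The center delivers $\theta\one$ on $I_1,\dots,I_{k-1}$, $0$ on $I_k,\dots,I_M$, and $y+\delta e(x)/\eps_{N+1}$ on $J_{N+1}$. By Lemma \ref{lem:error}, the total is $\rho(x)$, and for large $M$ the last vector lies in $K$ for all $x$ simultaneously.

In Phase III, everyone is truthful on $J_{N+1}$ and on all the $I_k$. The center delivers $y$ on $J_{N+1}$ and $\bigl(\theta+(1-\theta)(i(x)-1)/N\bigr)\one\in K$ on every $I_k$.\qed
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

\begin{lemma}\label{lem:success}
For $M$ as in Lemma \ref{lem:feasible}, the ratchet protocol is successful.
\end{lemma}

\begin{proof}
We check the condition of Lemma \ref{lem:dom}. Let $x\ne x^*$ and $i=i(x)$.

Let $x$ be in Phase I. Then $x^+$ is in Phase I with a later mover, or in a later phase. Either way $\rho(x^+)\ge\sum_{j\le i}\eps_jq^j$. So the reward of $i$ rises by at least $\eps_iq_i^i$. Her privacy cost rises by at most $\Lambda(\eps_{i+1}+\dots+\eps_{N+1})$, which is smaller by \eqref{eq:start}.

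Let $x$ be in Phase II. If $x^+$ is also in Phase II, then $\rho(x^+)-\rho(x)=\delta w(x)$. Otherwise $P(x)=\{x\}$ and $x^+$ is in Phase III, so $\rho(x^+)-\rho(x)\ge\delta w(x)$. The privacy cost of $i$ rises by $\delta\gamma(x)$. Since $\gamma(x)\le\Lambda$, the definition of $w(x)$ gives $w_i(x)>\gamma(x)$.

Let $x$ be in Phase III. Then $x^+$ has a later mover or equals $x^*$. In both cases the reward of $i$ rises by at least $(1-\eps)(1-\theta)/N$; for $x^+=x^*$ we use $\beta\le\eps\one$. Her privacy cost rises by at most $\Lambda\eps$, which is smaller by \eqref{eq:end}.\qed
\end{proof}

\subsection{Optimality}\label{sec:opt}

We now show that when the ratchet protocol does not apply, no protocol satisfies even (b).

\begin{lemma}\label{lem:helpless}
If the center is helpless, every protocol has a Nash equilibrium in which some agent is silent.
\end{lemma}

\begin{proof}
Take $C$ from Definition \ref{def:helpless}. Assign a silent item to each agent outside $C$, and let the agents in $C$ play a mixed equilibrium of the remaining finite game. Let $i\notin C$. Whatever item she chooses, the replies are a randomized function of $(b_0,b_C,b_i)$. She sees $b_i$ anyway, so their value to her is at most $V_i(C)=0$. Silence is cheapest, and hence is a best response.\qed
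\end{proof}

The members of a fanatic bloc play a potential game only when everybody else is truthful. The next proof uses duality to confine the other agents to truthful items.

\begin{lemma}\label{lem:fanatic}
If all $V_i$ are positive and $S$ is a fanatic bloc, then every protocol has a correlated equilibrium that is not supported on truthful profiles.
\end{lemma}

\begin{proof}
Suppose otherwise. Maximize the total weight of the non-truthful profiles over all nonnegative weights on profiles that satisfy the incentive constraints of correlated equilibrium. The value of this linear program is zero. By duality there are numbers $\alpha_i(x_i,x_i')\ge0$ such that the functions
\[
G_i(x)=\sum_{x_i'\in X_i}\alpha_i(x_i,x_i')\bigl(U_i(x_i',x_{-i})-U_i(x)\bigr)
\]
satisfy $\sum_iG_i(x)\ge0$ for all $x$, and $\sum_iG_i(x)\ge1$ for all non-truthful $x$.

Regard $\alpha_i$ as the transition rates of a Markov chain on $X_i$, and let $\pi_i$ be a stationary distribution. Then
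\begin{equation}\label{eq:stationary}
\mathbb E_{x_i\sim\pi_i}\,G_i(x_i,x_{-i})=0\qquad\text{for every }x_{-i}.
\end{equation}
Thus $\sum_iG_i$ has mean zero under the product of the $\pi_i$. Consequently every $\pi_i$ is supported on truthful items.

Let each $j\notin S$ draw her item independently from $\pi_j$. The members of $S$ are twins, so they have a common reward, denoted $\rho_S$. Define
\[
\Psi(x_S)=\mathbb E\,\rho_S(x_S,x_{-S})-\int_0^1\Phi_S(x_S(u))\,du.
\]
The outsiders are truthful. By \eqref{eq:utility}, a unilateral deviation by a member of $S$ therefore changes her expected utility and $\Psi$ by the same amount. At a silent $x_S$ we have $\Psi\ge-\Phi_S(o)$. At a truthful $x_S$ we have $\Psi\le1-\Phi_S(t)\le-\Phi_S(o)$. Hence $\Psi$ has a maximizer $\hat x_S$ that is not truthful.

Let $S$ play $\hat x_S$. For $i\in S$ no deviation is profitable, so $\mathbb E\,G_i\le0$. For $j\notin S$, \eqref{eq:stationary} gives $\mathbb E\,G_j=0$. But the profile is never truthful, so $\sum_iG_i\ge1$ always. This is a contradiction.\qed
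\end{proof}

Lemmas \ref{lem:success}, \ref{lem:helpless} and \ref{lem:fanatic} prove Theorem \ref{thm:main}. When the fanatic bloc is all of $[N]$, no duality is needed: $\hat x_S$ is a non-truthful pure Nash equilibrium.

\subsection{Consequences}

If $R_i\ne R_j$, then $i$ and $j$ are not twins, because the center can put $b$ in a reply that only one of them sees and leave the other replies empty. With private replies, a successful protocol therefore exists exactly when the center is not helpless and $\price_i(t)-\price_i(o,t_{-i})<V_i$ for every $i$. This holds for any correlation of the data. In the binary setting, private replies are not even needed.

\begin{corollary}\label{cor:public}
In the binary setting, let $B_i=\{i\}$ for all $i$, and let the sets $R_i$ be arbitrary. A successful protocol exists if and only if the center is not helpless and $\price_i(t)<V_i$ for all $i$. These conditions do not depend on the sets $R_i$.
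\end{corollary}

\begin{proof}
It suffices to show that if the center is not helpless, no two agents $i\ne j$ are twins. Let every reply be $g(b)\oplus b_i$. Agent $i$ recovers $g(b)$, so $r_i=1$.

The function $g$ depends on $b_0$, since otherwise the center is helpless with $C=\emptyset$. Take two inputs that differ only in bit $0$ and have different values of $g$, and flip bit $i$ in one of them to obtain $b'$. One of the original two, say $b$, has $g(b)\ne g(b')$. Then $b$ and $b'$ give the same reply, and $b_j=b_j'$. So agent $j$ errs with positive probability, and $r_j<1$.\qed
\end{proof}

Next we let an agent's privacy cost measure all that the center learns about her, from any source. Below, $H$ is entropy, $I$ is mutual information, and $b_{-S}$ includes $b_0$.

\begin{corollary}\label{cor:entropy}
Let $\price_i(a)=\kappa_i\,I(b_i;b_0,m)$ with $\kappa_i>0$. Suppose that the center is not helpless and that $I(b_i;b_j\mid b_{-\{i,j\}})>0$ for all agents $i\ne j$. Put two agents in the same class if they are twins and have the same weight $\omega_i=\kappa_i/V_i$. A successful protocol exists if and only if every class $S$, with weight $\omega_S$, satisfies
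\[
\omega_S\,H(b_S\mid b_{-S})<1.
\]
\end{corollary}

\begin{proof}
Put $F(a)=I(b;m\mid b_0)$. The message $m_i$ depends on the other variables only through $b_i$, so the chain rule gives
\[
\ell_i(a)-\ell_i(o,a_{-i})=\omega_i\,I(b_i;m_i\mid b_0,m_{-i})=\omega_i\bigl(F(a)-F(o,a_{-i})\bigr).
\]
Thus a nonempty set $S$ of twins with common weight $\omega$ is a bloc with potential $\omega F$. Its cost is $\omega H(b_S\mid b_{-S})$, which is nondecreasing in $S$.

For two agents $i,j$, consider the closed walk from $t$ in which $i$ falls silent, $j$ falls silent, $i$ returns to $t$, and $j$ returns to $t$. Its cost is $(\omega_i-\omega_j)\,I(b_i;b_j\mid b_{-\{i,j\}})$. Hence no bloc contains agents of different weights. Now apply Theorem \ref{thm:main}.\qed
\end{proof}

\begin{example}
Let $N=2$, let $b_1=b_2$ be a uniform bit, and let $b_0$ be an independent uniform bit. Replies are public, and each agent earns $2v>0$ for guessing $b_0$. Measure information in bits. If $\kappa_1=\kappa_2\ge v$, every protocol has a non-truthful pure equilibrium. If $\kappa_1\ne\kappa_2$, there is a successful protocol however small $v$ is, although the two agents receive the same reward at every profile.
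\end{example}

This phenomenon is not specific to data.

\begin{corollary}\label{cor:game}
Let $t$ be a pure Nash equilibrium of a finite game, and give each player a default action $o_i\ne t_i$. Suppose that no pair of players has an exact potential when the others play $t$, as is true for generic payoffs. For every $v>0$ there are finite menus of coin-dependent plans, each containing the constant default plan, and a prize in $[0,v]$ that depends on the chosen items and is paid to all players alike, such that iterated strict dominance leaves one profile. At that profile, $t$ is played for every value of the coin.
\end{corollary}

\begin{proof}
Let $\ell_i$ be player $i$'s payoff multiplied by $-1/v$. Let $K=\{\lambda\one:0\le\lambda\le1\}$ and $q^i=\one$. Lemmas \ref{lem:recycle}--\ref{lem:success} apply, since they never use the assumption that silence is cheapest. The blocs are the singletons, and their costs are at most zero because $t$ is an equilibrium.\qed
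\end{proof}

Theorem \ref{thm:main} distinguishes sharply between twins and near twins. Near a fanatic bloc, however, every protocol needs a long chain of reasoning. The proof of the following bound is in Appendix A.

\begin{proposition}\label{prop:stages}
Let prices be separable and all $V_i$ positive, with $\sum_i\ell_i(t)=1+\Delta$. Suppose that $|r_i(Q)-r_j(Q)|\le\eta$ for all $i,j,Q$. If only truthful items survive $n$ stages of simultaneous elimination of strictly dominated items, then $2\eta Nn\ge\Delta$.
\end{proposition}

\section{Beyond Known Leaks -- A Leak-Proof Protocol}\label{sec:robust}

A center will rarely know who talks to whom. In this section each agent $i$ has a finite set $D_i$ of possible \emph{types}, with the sets $D_i$ disjoint. A type specifies her sets $B_i$ and $R_i$, her decision problem and a separable price.

When she commits, the agent holds a \emph{belief}, which is a distribution on $D_i$ and may be a point mass. Her type is independent of the data and the coin, and she learns it before her final decision. Her values and her price are thus averages under her belief. With this reading, our definitions and the proofs of Lemmas \ref{lem:helpless} and \ref{lem:fanatic} apply unchanged to each profile of beliefs.

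\begin{theorem}[Robustness]\label{thm:robust}
With separable prices and finite type sets, a single protocol is successful under every profile of beliefs if and only if, under every profile of beliefs, the center is not helpless and no bloc is fanatic.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas \ref{lem:helpless} and \ref{lem:fanatic}. For sufficiency, write $V_d(C)$ and $V_d$ for the values of type $d$. For every $C\subsetneq[N]$, some $i\notin C$ has $V_d(C)>0$ for all $d\in D_i$. Otherwise suitable point beliefs would make the center helpless. Hence one numbering of the agents satisfies \eqref{eq:order} for all types.

Define $r(Q)$, $K$, $L$ and $\one$ as before, but with one coordinate for each type. Put $\gamma_d=\price_d(t)/V_d$. Let $W$ switch each agent once, from $o$ to $t$, and define
\[
O_i=\{w\in L: w_d>\gamma_d\text{ for all }d\in D_i\},\qquad \Omega_S=\sum_{i\in S}O_i .
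\]
These sets are convex and open in $L$, and contain all large multiples of $\one$.

We claim that $\one\in\Omega_S$ for every nonempty $S$. If not, there is a nonzero linear functional $\lambda$ on $L$ with $\lambda(\one)\le\sum_{i\in S}\inf_{O_i}\lambda$. Each infimum is then finite. By linear programming duality, for each $i\in S$ there are numbers $\mu_d\ge0$, $d\in D_i$, such that
\[
\lambda(w)=\sum_{d\in D_i}\mu_dw_d\quad(w\in L),\qquad \inf_{O_i}\lambda=\sum_{d\in D_i}\mu_d\gamma_d.
\]
Since $\lambda\ne0$, we have $\lambda(\one)>0$. Rescale so that $\lambda(\one)=\sum_{d\in D_i}\mu_d=1$.

Give each $i\in S$ the belief proportional to $(\mu_d/V_d)_{d\in D_i}$, and give the other agents any beliefs. For $i\in S$, the relative value of a release $Q$ is now $\lambda(r(Q))$, and the relative price of $t$ is $\sum_{d\in D_i}\mu_d\gamma_d$. So $S$ is a set of twins with separable prices, and $\cost(S)\ge\lambda(\one)=1$. This fanatic bloc contradicts the hypothesis, which proves the claim.

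By openness, some $\theta\in(0,1)$ has $\theta\one\in\Omega_S$ for all nonempty $S$. This is the conclusion of Lemma \ref{lem:recycle}, with each inequality holding in every coordinate of the instruction's owner.

Now build the ratchet protocol. Let $\Lambda$ be a bound for all types, and replace $q_i^i$ in \eqref{eq:start} by $\min_{d\in D_i}q^i_d>0$. Always take $w(x)=w_s^{S(x)}$, which covers the mover's cost because prices are separable. Lemmas \ref{lem:error} and \ref{lem:feasible} hold as before. The proof of Lemma \ref{lem:success} shows that every type of the mover strictly prefers $x^+$ to $x$. She therefore does so under every belief, and Lemma \ref{lem:dom} applies.\qed
\end{proof}

The condition becomes explicit for guessing problems. Let agent $i$ earn $c_i>0$ for a correct guess of a Boolean function $g_i(b)$, under any distribution of $b$. Let $z=(b_1,\dots,b_N)$ be the agents' pooled data. Call $i$ and $j$ \emph{equivalent} if $g_i\oplus g_j$ is almost surely a function of $z$. All members of an equivalence class $S$ have the same minimal probability of error, denoted $\mathit{err}_S$, when they guess from $z$ alone.

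\begin{corollary}\label{cor:leakproof}
For these guessing problems with separable prices, a single protocol is successful under every leak pattern if and only if no leak pattern makes the center helpless and every equivalence class $S$ satisfies
\[
\sum_{i\in S}\frac{\price_i(t)}{c_i}<\mathit{err}_S .
\]
\end{corollary}

\begin{proof}
The first condition is necessary by Lemma \ref{lem:helpless}. Suppose that it holds, and consider the pattern in which everyone sees $z$ and all replies. Under every release, equivalent agents have the same minimal error. So a class $S$ is a bloc, with $V_i=c_i\,\mathit{err}_S$ for its members. The inequality is therefore necessary by Lemma \ref{lem:fanatic}.

For sufficiency, let the types of agent $i$ be all pairs $(B_i,R_i)$, and fix any beliefs. If the center were helpless, she would also be helpless for a choice of types from the supports of these beliefs. So she is not helpless.

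Next, twins are equivalent. Indeed, if $i$ and $j$ are twins, then sending $g_i(b)$ in every reply gives $r_j=r_i=1$. So $g_j$ is almost surely a function of $(g_i,z)$, and the same holds with $i$ and $j$ exchanged. Given $z$, the two Boolean variables are thus both constant, equal, or complementary. Hence $g_i\oplus g_j$ is a function of $z$.

Every bloc therefore lies within a class $S$. Each member has $V_i\ge c_i\,\mathit{err}_S$, since without replies she sees at most $z$. So the cost of the bloc is less than $1$, and Theorem \ref{thm:robust} applies.\qed
\end{proof}

In the binary setting there is just one class. The inequality then says that $\sum_i\price_i(t)/c_i$ is less than half the probability that flipping $b_0$ changes $g$. Thus, when anything may leak, the center's own bit must pay for the privacy of the whole society. If instead no two agents are equivalent, there is one inequality per agent and no costs are added up.

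\section{Future Work}

We have characterized when information can buy truthful sharing as the only outcome even though it can be passed on. Several questions remain.

\begin{itemize}
\item For a fanatic bloc smaller than the whole society, we have shown only that an unwanted correlated equilibrium exists. Can the agents outside the bloc be used to remove all unwanted Nash equilibria?
\item The construction needs privacy costs that average over the public coin. This holds for mutual information, but not for worst-case measures such as the parameter of differential privacy. What replaces blocs for such costs?
\item Theorem \ref{thm:robust} assumes separable prices. With privacy externalities, the sign of a cycle's cost can depend on the agents' types. When can a center who does not know the types still recycle the reward?
\item Proposition \ref{prop:stages} gives a lower bound on the number of elimination stages. We have not tried to match it.
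\end{itemize}

\appendix
\section{The Number of Elimination Stages}

\begin{proof}[of Proposition \ref{prop:stages}]
Start from silent items. In each of $n$ sweeps, let agents $1,\dots,N$ in turn switch to a best response. A best response to items that survive $k-1$ stages of elimination survives $k$ stages. By induction, all items held after sweep $k$ survive $k$ stages. The final profile is therefore truthful.

Consider
\[
\Psi(x)=\rho_1(x)-\sum_i\int_0^1\ell_i(x_i(u))\,du.
\]
A switch by agent $i$ does not lower $U_i$ and does not affect the others' prices. Since $|\rho_1-\rho_i|\le\eta$ at every profile, it lowers $\Psi$ by at most $2\eta$. Initially $\Psi\ge0$, and at the end $\Psi\le1-(1+\Delta)=-\Delta$. There are $Nn$ switches, so $2\eta Nn\ge\Delta$.\qed
\end{proof}

\end{document}
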